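\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\cF{\mathcal F}
\def\cC{\mathcal C}
\def\cW{\mathcal W}
\def\cU{\mathcal U}
\def\HS{\mathrm{HS}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{Sharp limits of adaptive dimension reduction for functional deep neural networks with kernel embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A functional deep neural network with kernel embedding compresses its input function to $k$ linear features, using a kernel that is tuned on the data. We determine how much this tuning can gain. Let the inputs have an arbitrary distribution on a Sobolev ball of smoothness $\alpha$ in $d$ variables, put $s=\alpha/d$, and let the target functional have H\"older smoothness $r>0$. If the kernel is selected from the best possible list of $k^\theta$ candidates, the worst-case $L_2$ error caused by the compression is, up to logarithms,
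\[
k^{-\min\{sr,\ s+1/2,\ 4s,\ s+\theta\min(s,1/2)\}}.
\]
If the features may depend on the input distribution and the target in an arbitrary way, the last entry of the minimum disappears. The only further gain is a power of $\log k$, which we find exactly. A fixed kernel and functional principal components both stop at the exponent $s\min(r,1)$. Thus tuning improves the exponent exactly when $r>1$, and random features attain the best exponent without using any data. We also show that empirical risk minimization over ReLU functional networks attains the optimal rate for long lists, with a reduced dimension of order $\log m/\log\log m$ for $m$ samples.
\end{abstract}

\section{Introduction}

In functional data analysis the observations are curves or surfaces, and functional regression asks how a scalar response depends on such an observation. A neural network can be applied once the input function has been replaced by a vector of some finite length $k$. Whatever is lost in this step cannot be recovered by a larger network or by more training data.

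The reduction is usually linear. One may expand the input in a prescribed basis \cite{MH}, use functional principal component analysis (FPCA) \cite{Rossi}, or train the basis together with the network \cite{YMW}. Shi, Fan, Song, Zhou and Suykens \cite{Shi} proposed an intermediate method. They apply an integral operator to the input and project the result onto $k$ eigenfunctions. The kernel is chosen by cross-validation over a finite grid of hyperparameters, so the reduction responds to both inputs and outputs at almost no statistical cost. They attribute much of the method's numerical success to this adaptivity.

The theorems of \cite{Shi} use one kernel for each input class and network size, and they concern targets of H\"older smoothness at most one. They leave open whether selecting the kernel can improve the rate at all, how large the grid must be, and how a finite grid compares with FPCA or with a freely trained basis.

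We answer these questions for targets of every finite smoothness. As an illustration, take inputs in the unit ball of $W_2^1([0,1])$ and a target with a Lipschitz derivative. The worst-case errors have the following exact orders:
\[
\underbrace{\frac1k}_{\text{best fixed kernel}}\qquad
\underbrace{\frac1{k\log k}}_{\text{FPCA}}\qquad
\underbrace{\frac1{k^{3/2}}}_{\text{best grid of }k(\log k)^C\text{ kernels}}\qquad
\underbrace{\frac1{k^{3/2}\log k}}_{\text{freely chosen kernel}} .
\]
The main contributions are the following.
\begin{enumerate}
\item We find the optimal error for a list of $B\le 2^k$ kernels. The result is sharp up to logarithms for every such $B$, and up to constants for $B=1$ and $B\ge k^4$. It covers Sobolev, Besov and mixed smooth Sobolev inputs. For rough inputs, with $s<1/6$, the exponent saturates at $4s$ rather than at $s+1/2$.
\item We find, up to constants, the optimal error of a linear reduction that knows both the input distribution and the target. For each $k$, the lower bound is a single regression problem that defeats all reductions at once. We also obtain the exact order for FPCA and for uniform approximation.
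\item We attain the long-list rate by empirical risk minimization (ERM) over the architecture of \cite{Shi}. For the H\"older targets considered there, this gives the exact rate at the reduced dimension used there, including the iterated logarithms.
\end{enumerate}

Section \ref{sec:setting} describes the model. Sections \ref{sec:approx} and \ref{sec:gen} contain the approximation and generalization results, and Section \ref{sec:related} compares them with earlier work. All proofs are in the Appendix.

\section{Functional Networks with an Adaptive Kernel Embedding}\label{sec:setting}

Let $\Omega=[0,1]^d$ and $H=L_2(\Omega)$, with norm $\|\cdot\|$. We write $k$ for the reduced dimension, which is called $d_1$ in \cite{Shi}.

\begin{definition}[Encoders and functional nets]\label{def:net}
An encoder of dimension $k$ is a bounded linear map $E:H\to\RR^k$. A functional net with kernel embedding \cite[Definition 1]{Shi} is a map $g\circ E_K$, where $g$ is a ReLU network on $\RR^k$ and
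\[
(E_Kf)_i=\int_\Omega\Big(\int_\Omega K(x,t)f(t)\,dt\Big)\phi_i(x)\,d\mu(x),\qquad 1\le i\le k .
\]
Here $K$ is a continuous embedding kernel, $\mu$ is a finite measure, and the $\phi_i$ are continuous $L_2(\mu)$-orthonormal eigenfunctions of a Mercer kernel.
\end{definition}

Every $E_K$ is an encoder. Conversely, if $Ef=(\langle f,\psi_i\rangle)_{i\le k}$ with continuous $\psi_i$, then $E=E_K$ for $K(x,t)=\sum_{i\le k}\phi_i(x)\psi_i(t)$. The lower bounds of Theorems \ref{thm:list} and \ref{thm:free} hold for all encoders, and their upper bounds use encoders of this form.

Fix $s>0$ and $\tau\ge0$, and put
\[
a_t=t^{-s}(\log et)^\tau,\qquad t\ge1 .
\]

\begin{assumption}\label{ass}
The input class $\cF$ is a compact convex subset of the unit ball of $H$. There are $c_0,C_0>0$ such that for every $n\ge 1$:
\begin{itemize}
\item[(i)] $\cF$ lies within distance $C_0a_n$ of a subspace of dimension at most $n$;
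\item[(ii)] $\cF$ contains the centred ball of radius $c_0a_n$ of an $n$-dimensional subspace $V_n$.
\end{itemize}
\end{assumption}

\begin{example}
The unit balls of $W_2^\alpha(\Omega)$, $H_0^\alpha(\Omega)$ and $B_{2,\infty}^\alpha(\Omega)$ satisfy Assumption \ref{ass} with $s=\alpha/d$ and $\tau=0$. The unit ball of the mixed smooth space $H^\alpha_{mix}(\Omega)$ satisfies it with $s=\alpha$ and $\tau=(d-1)\alpha$. These are classical width estimates; see \cite{ET,DTU}.
\end{example}

The subspaces in (i) can be perturbed to consist of continuous functions. Applying the Gram--Schmidt process to those for $n=1,2,4,\dots$, in this order, gives continuous orthonormal functions $e_1,e_2,\dots$ such that
\begin{equation}\label{eq:tail}
\sup_{f\in\cF}\|f-P_nf\|\le C_1a_n\qquad(n\ge1),
\end{equation}
where $P_n$ is the orthogonal projection onto the span of $e_1,\dots,e_n$.

Write $r=q+\lambda$ with an integer $q\ge0$ and $\lambda\in(0,1]$. The class $\cC^r$ consists of the $q$ times Fr\'echet differentiable functionals on $\{f\in H:\|f\|<2\}$ such that
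\[
\|D^pF(f)\|\le1\quad(0\le p\le q),\qquad \|D^qF(f)-D^qF(f')\|\le\|f-f'\|^\lambda .
\]
Multilinear forms carry the operator norm. For $r\le1$ this is the smoothness condition of \cite{Shi}, after normalization and McShane extension from $\cF$.

\begin{definition}[Error of a dimension reduction]
For a Borel probability measure $\rho$ on $\cF$ and $F\in\cC^r$, let
\[
\Delta(E;\rho,F)=\inf_g\|F-g\circ E\|_{L_2(\rho)},
\]
where $g:\RR^k\to\RR$ ranges over Borel functions. With all encoders of dimension $k$, define
\[
\cW(k,B)=\inf_{E_1,\dots,E_B}\ \sup_{\rho,F}\ \min_{b\le B}\Delta(E_b;\rho,F),
\qquad
\cW^*(k)=\sup_{\rho,F}\ \inf_E\Delta(E;\rho,F).
\]
\end{definition}

ReLU networks are dense in $L_2$ of any compactly supported probability measure on $\RR^k$, so $\Delta$ is the infimum of the error over networks of all sizes. The quantity $\cW(k,B)$ describes ideal cross-validation over the best grid of $B$ hyperparameter values, in the manner of \cite[Algorithm 1]{Shi}. The quantity $\cW^*(k)$ describes an ideally trained basis.

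Throughout, $k$ is sufficiently large. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $r,s,\tau,c_0,C_0$ and may change from line to line.

\section{Approximation Results}\label{sec:approx}

\subsection{Rates for a kernel selected from a list}

Put
\[
R_k=a_k^r+\frac{a_k}{\sqrt k}+a_{k^2}^2,\qquad G_{k,B}=k^{-s}B^{-\min(s,1/2)} .
\]
When $\tau=0$ we have $R_k\asymp k^{-\kappa}$, where
\[
\kappa=\min\{sr,\ s+1/2,\ 4s\}.
\]

\begin{theorem}\label{thm:list}
Let Assumption \ref{ass} hold and let $r>0$. For $1\le B\le2^k$,
\[
R_k+(\log k)^{-C}G_{k,B}\ \lesssim\ \cW(k,B)\ \lesssim\ R_k+(\log k)^{C}G_{k,B}.
\]
In particular, $\cW(k,B)\asymp R_k$ for $k^4\le B\le 2^k$. For a single kernel, $\cW(k,1)\asymp a_k^{\min(r,1)}$.

The upper bound is attained by a list that does not depend on $r$. It also holds for the root mean square of $\Delta(E_b;\rho,F)$ over this list.
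\end{theorem}

Selection therefore improves the exponent if and only if $r>1$. In that case the necessary and sufficient size of the grid is $k^{(\kappa-s)/\min(s,1/2)}$, up to logarithms. For $s\ge1/2$ and $r\ge1+1/(2s)$, this is about $k$ kernels. A grid of size $k^{o(1)}$ never improves on the exponent $s$.

Each term of $R_k$ has its own source. The first comes from a smooth bump function in $Ck$ dimensions whose sign is hidden from every $k$-dimensional projection. The second comes from a linear form in $Ck$ dimensions. The third comes from a quadratic form in $Ck^2$ dimensions, and it dominates when $s<1/6$ and $r>4$. Taylor terms of degree three or more never determine the rate.

\subsection{Rates for a kernel adapted to the input distribution and the target}

A freely chosen encoder can measure a linear target exactly, and it can be tailored to a given quadratic form. One might expect it to remove the last two terms of $R_k$. In fact it reduces them only by logarithmic factors.

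\begin{theorem}\label{thm:free}
Let Assumption \ref{ass} hold and let $r>0$. Then
\[
\cW^*(k)\asymp R_k^*:=a_k^r+a_{\log k}^{\,r-1}\,\frac{a_k}{\sqrt k}+a_{\log k}^{\,r-2}\,a_{k^2}^2 .
\]
In particular, for $\tau=0$,
\[
\cW^*(k)\asymp k^{-sr}+k^{-s-1/2}(\log k)^{-s(r-1)}+k^{-4s}(\log k)^{-s(r-2)} .
\]
\end{theorem}

The reason is that about $\log k$ coordinates of the input suffice to switch between polynomially many linear or quadratic forms. No encoder of dimension $k$ can serve all of them. For forms of degree $p$, making the switch smooth costs only the factor $a_{\log k}^{r-p}$.

By Theorem \ref{thm:list} and Markov's inequality, a kernel drawn at random from the list with $B=k^4$ has error $O(R_k)$ with probability at least $3/4$, for any given $(\rho,F)$. Compared with this draw, complete knowledge of the regression problem improves the worst-case error by at most a power of $\log k$. It improves it by only a constant when $r\le\min\{1+1/(2s),4\}$.

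\subsection{Rates for principal components and for uniform approximation}

Let $E_\rho$ return the inner products of its argument with $k$ leading eigenfunctions of the covariance operator of $\rho$. Ties may be broken in any way.

\begin{theorem}\label{thm:pca}
Let Assumption \ref{ass} hold. The two quantities
\[
\sup_{\rho,F}\Delta(E_\rho;\rho,F)\qquad\text{and}\qquad
\sup_{F}\ \inf_{E,g}\ \sup_{f\in\cF}|F(f)-g(Ef)|,
\]
with $F\in\cC^r$, have order $a_k^r$ if $r\le1$ and order $a_{\log k}^{\,r-1}a_k$ if $r>1$.
\end{theorem}

For every $r>1$, FPCA is thus worse than a suitable random kernel by a power of $k$, even when the covariance is known. The second assertion shows that the polynomial gain of Theorem \ref{thm:list} cannot be obtained through uniform approximation, which is the route taken in \cite{Shi}.

\section{Generalization Analysis}\label{sec:gen}

Let $(f_i,y_i)_{i=1}^m$ be i.i.d., with $f_i\sim\rho$, $|y_i|\le1$ and $\EE[y_i\mid f_i]=F(f_i)$. The integrals in Definition \ref{def:net} are assumed to be computed exactly.

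\begin{theorem}\label{thm:erm}
Let Assumption \ref{ass} hold and let $r>0$. There is a finite class $\mathcal H_k$ of functional nets with reduced dimension $k$, depth $O(k^2)$, at most $k^{Ck}$ nonzero network parameters, and embedding kernels from a fixed list of length $k^4$, such that
\[
\sup_{\rho,F}\ \min_{\Phi\in\mathcal H_k}\|\Phi-F\|_{L_2(\rho)}\lesssim R_k .
\]
For $k=\lfloor c\log m/\log\log m\rfloor$, a minimizer $\widehat F$ of $\sum_i(\Phi(f_i)-y_i)^2$ over $\mathcal H_k$ satisfies
\[
\sup_{\rho,F}\ \EE\|\widehat F-F\|_{L_2(\rho)}^2\lesssim R_k^2 .
\]
Conversely, for every sample size, any estimator of the form $g\circ E$ with reduced dimension $k$ has worst-case risk at least $c(R_k^*)^2$. The lower bound becomes $cR_k^2$ if $E$ comes from a prescribed list of at most $2^k$ encoders, and $ca_k^{2\min(r,1)}$ if $E$ is prescribed.
\end{theorem}

For Sobolev inputs the risk bound is
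\[
\Big(\frac{\log m}{\log\log m}\Big)^{-2\min\{\alpha r/d,\ \alpha/d+1/2,\ 4\alpha/d\}} .
\]
At the same reduced dimension, the exponent for a fixed kernel or for FPCA is at most $2\alpha/d$, whatever the value of $r$.

\begin{remark}
Theorems 2 and 4 of \cite{Shi} take $r=\lambda\le1$ and $k\asymp\log M/\log\log M$, where $M$ counts the parameters. At this reduced dimension every choice of kernels has worst-case error at least $ca_k^\lambda$, and Theorem \ref{thm:erm} attains this order in $L_2(\rho)$. For $H_0^\alpha$ and $H^\alpha_{mix}$ the orders are, respectively,
\[
(\log M)^{-\alpha\lambda/d}(\log\log M)^{\alpha\lambda/d}
\qquad\text{and}\qquad
(\log M)^{-\alpha\lambda}(\log\log M)^{d\alpha\lambda}.
\]
The first is smaller than the bound in \cite{Shi} by the factor $(\log\log M)^{\alpha\lambda}$. The second shows that $d-2$ must be replaced by $d$ in the exponents of the iterated logarithms in \cite[Theorems 4 and 8]{Shi}, if the constants there are to be uniform over the H\"older ball.
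\end{remark}

\section{Related Work and Summary}\label{sec:related}

Approximation of functionals in terms of network size is studied in \cite{MH,Song,Shi}. Recent minimax bounds in terms of sample size include \cite{AMP,Liu}. These works do not compare adaptive and fixed encoders of a given dimension. Target-dependent linear reductions are analysed in \cite{Zahm,Luo}, which prove upper bounds for Gaussian inputs by Poincar\'e inequalities. Our results are two-sided and allow every input distribution on $\cF$.

Random sketches of inner products go back to \cite{AMS} and are used for linear regression in \cite{MM}. For linear operators between Hilbert spaces, randomization does not improve the rate of approximation from linear measurements; see \cite{KU}. The gain in Theorem \ref{thm:list} therefore does not come from a better reconstruction of the input.

The closest statistical results concern estimating a known smooth functional in Gaussian noise \cite{INK,Nem,KZ}. In dimension $N$ with small noise level $\sigma$, the optimal error is of order $\sigma+(\sigma\sqrt N)^r$ \cite{KZ}. The formal substitution $N=k$, $\sigma=a_k/\sqrt k$ gives the first two terms of $R_k$, and the threshold $r=1+1/(2s)$ already occurs in \cite{INK}. We borrow from this literature the termwise estimation of a Taylor expansion and the use of bumps on large separated sets. In our problem there is no noise and the measurements may depend on the functional, so those lower bounds do not apply.

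The third term is related to the vector-in-subspace problem, whose one-way communication complexity in dimension $N$ has order $\sqrt N$ \cite{Raz,GKKRW}. Gosset and Smolin \cite{GS} estimate a quadratic form from two independent sketches. Lemma \ref{lem:multi} extends that estimator to multilinear forms and short lists. The replacement of randomness by a short list follows Newman \cite{Newman}. Lemma \ref{lem:hidden} is a soft-covering argument of the kind used for wiretap channels \cite{GCP}, and the covering estimate in Lemma \ref{lem:range} is a case of Carl's inequality \cite{Carl}. To our knowledge, the rates for lists, for free encoders and for FPCA in Table \ref{tab} are new.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|}
\hline
Dimension reduction & Worst-case $L_2(\rho)$ error\\ \hline
One kernel & $k^{-s}$\\ \hline
FPCA & $k^{-s}(\log k)^{-s(r-1)}$\\ \hline
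List of $k^\theta$ kernels & $k^{-\min\{\kappa,\ s+\theta\min(s,1/2)\}}$, up to logarithms\\ \hline
List of $k^4$ to $2^k$ kernels & $k^{-sr}+k^{-s-1/2}+k^{-4s}$\\ \hline
Free kernel & $k^{-sr}+k^{-s-1/2}(\log k)^{-s(r-1)}+k^{-4s}(\log k)^{-s(r-2)}$\\ \hline
\end{tabular}
\caption{Orders of the error for Sobolev and Besov inputs, with $s=\alpha/d$ and $r>1$.}
\label{tab}
\end{table}

These are worst-case bounds at a given reduced dimension. They are not minimax bounds in $m$ or $M$ with $k$ unrestricted. They are compatible with much larger gains for special targets, such as the multi-index models simulated in \cite{Shi}. We have not determined the logarithmic factor attached to $G_{k,B}$, or whether the Gaussian family of \cite{Shi} contains a near-optimal list. Gaussian RKHS inputs and quadrature errors are also not treated.

\appendix
\section*{Appendix}
Appendix \ref{app:main} proves the theorems, using the lemmas of Appendix \ref{app:lemmas}. We write $\avg_b$ for the average over a list, $\TV$ for total variation distance, and $T[z^p]$ for $T[z,\dots,z]$.

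\section{Proof of Main Results}\label{app:main}

\subsection{Proof of main results in Section \ref{sec:approx}}

\subsubsection{Two reductions for the lower bounds}\label{sec:red}

For $N\ge k$ let $\cU_{k,N}$ be the set of $k\times N$ matrices with orthonormal rows. Identify $V_N$ isometrically with $\RR^N$. For every encoder $E$ there is $U_E\in\cU_{k,N}$ such that, on $V_N$, the vector $Ez$ is a linear function of $U_Ez$. We use the notation $\Delta$ also for measures and functions on $\RR^N$, and we write $U\nu$ for the image of a measure $\nu$.

First, suppose that $\nu=(\nu_++\nu_-)/2$ and that $\pm F\ge\delta>0$ almost surely under $\nu_\pm$. Since $(\delta-y)_+^2+(\delta+y)_+^2\ge2\delta^2$ for all real $y$, integration against the minimum of $U\nu_+$ and $U\nu_-$ gives
\begin{equation}\label{eq:twopoint}
\Delta(U;\nu,F)^2\ge\delta^2\big(1-\TV(U\nu_+,U\nu_-)\big).
\end{equation}

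Second, let $L\le k^5$ and $p\in\{1,2\}$. For $j\le L$, let $\nu_j$ be a probability measure on the unit ball of $\RR^N$, and let $T_j$ be a homogeneous polynomial of degree $p$ that is bounded by one on this ball. We claim that there is one pair $(\rho,F)$ such that, for every $E$,
\begin{equation}\label{eq:switch}
\Delta(E;\rho,F)^2\gtrsim\big(h^{r-p}a_N^p\big)^2\,\frac1L\sum_{j=1}^L\Delta(U_E;\nu_j,T_j)^2 ,
\end{equation}
where $h\asymp a_{\log k}$. If $L=1$ we may instead take $h=1$.

Put $n_0=\lceil5\log_2k\rceil$ and $h=c_0a_{n_0}/8$. By comparison of volumes, the ball of radius $4h$ in $V_{n_0}$ contains $2^{n_0}\ge L$ points at mutual distance at least $2h$. Choose $L$ of them, $x_1,\dots,x_L$. For the alternative with $L=1$, take $x_1=0$ and $h=1$. Let $t=c_0a_N/2$, which is at most $h/2$ for large $k$.

Let $\rho$ be the law of $x_J+tz$, where $J$ is uniform on $\{1,\dots,L\}$ and $z\sim\nu_J$ given $J$. By convexity, $\rho$ is supported on $\cF$. Extend each $T_j$ to $H$ through the orthogonal projection onto $V_N$. Lemma \ref{lem:bump} gives $F\in\cC^r$ with
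\[
F(x_j+tz)=c_rh^{r-p}t^pT_j(z)\qquad(\|z\|\le1).
\]
Revealing $J$ to the function $g$ can only reduce the error. Given $J$, the vector $Ef$ is a function of $U_Ez$. This proves \eqref{eq:switch}.

\subsubsection{Proof of Theorem \ref{thm:list}}

{\bf Proof}. We begin with the four lower bounds. Fix $E_1,\dots,E_B$ and write $U_b=U_{E_b}$.

\emph{The term $a_k^r$.} Take $N$, $X_\pm$ and $\nu_\pm$ from Lemma \ref{lem:hidden}, and scale the sets and measures by $t=c_0a_N$. The scaled measures are supported on $\cF$; let $\rho$ be their average. Apply Lemma \ref{lem:bump} with $p=0$, $h=t/6$, centres $tX_\pm$ and constants $\pm1$. The resulting $F$ equals $\pm c_rh^r$ on the two supports. By \eqref{eq:twopoint},
\begin{equation}\label{eq:first}
\Delta(E;\rho,F)\gtrsim a_k^r\qquad\text{for every encoder }E .
\end{equation}

\emph{The term $a_k/\sqrt k$.} Let $N=25k$ and let $\nu$ be uniform on the unit sphere. By symmetry $\EE[z\mid Uz]=U^\top Uz$. Hence, for a unit vector $\beta$,
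\begin{equation}\label{eq:linear}
\Delta(U;\nu,\langle\beta,\cdot\rangle)^2=(1-\|U\beta\|^2)/N .
\end{equation}
A standard Gaussian vector $\xi\in\RR^N$ satisfies $\|\xi\|\ge4\sqrt k$ with probability tending to one. By Gaussian concentration, $\|U_b\xi\|>3\sqrt k$ has probability at most $e^{-2k}$. Since $B\le2^k$, some unit vector $\beta$ has $\|U_b\beta\|\le3/4$ for all $b$. Apply \eqref{eq:switch} with $L=h=p=1$.

\emph{The term $a_{k^2}^2$.} Let $n$ be the power of two in $[2k^2,4k^2)$, and let $N=2n$. For an $n\times n$ matrix $Y$ put
\[
A_Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.
\]
Split $U\in\cU_{k,N}$ as $(U',U'')$, with $n$ columns in each part. Then
\begin{equation}\label{eq:block}
\|UA_YU^\top\|_\HS\le2\|U'Y(U'')^\top\|_\HS,\qquad \|U'\|_\HS\|U''\|_\HS\le k/2 .
\end{equation}
Take $Y=\Xi/(3\sqrt n)$, where $\Xi$ has independent standard Gaussian entries. With probability tending to one, $\|A_Y\|\le1$ and $\tr A_Y^2\ge N/10$. The variable $\|U'\Xi (U'')^\top\|_\HS$ is $1$-Lipschitz in $\Xi$ and has mean at most $k/2$. It therefore exceeds $k$ with probability at most $e^{-k^2/8}$. Thus some such $Y$ also satisfies $\|U_bA_YU_b^\top\|_\HS\le1$ for all $b$. Apply Lemma \ref{lem:quad}, and then \eqref{eq:switch} with $L=h=1$ and $p=2$.

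\emph{The term $G_{k,B}$.} For $N=Bk+1$ there is a unit vector $v$ in the kernels of all the $U_b$. Use \eqref{eq:switch} with $L=h=1$, the uniform measure on $\{\pm v\}$ and $T_1=\langle v,\cdot\rangle$. This gives
\begin{equation}\label{eq:kernel}
\cW(k,B)\gtrsim a_{Bk},
\end{equation}
which suffices when $s\le1/2$. Now let $s>1/2$. If $B>k$, then $G_{k,B}\le R_k$. If $B\le k$, take $N=k+1$ and unit vectors $v_b\in\ker U_b$. Use \eqref{eq:switch} with $L=B$, with $\nu_b$ uniform on $\{\pm v_b\}$ and $T_b=\langle v_b,\cdot\rangle$. For the encoder $E_b$ the $b$th summand equals one. Hence $\cW(k,B)\gtrsim a_{\log k}^{r-1}a_k/\sqrt B$, as required.

\emph{Upper bound.} Let $n\asymp k$ be a power of two, with $n/k$ small enough that the encoders below have dimension at most $k$. Put
\begin{equation}\label{eq:uz}
u=P_nf,\qquad z=(P_{n^5}-P_n)f,\qquad \kappa_0=\min\{s+1/2,4s\},\qquad\zeta=n^{-\kappa_0-s/3}.
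\end{equation}
By \eqref{eq:tail}, $\|z\|\lesssim a_n$ and $\|f-u-z\|\lesssim a_{n^5}$. Both $a_n^5$ and $a_{n^5}$ are $O(\zeta)$. Taylor's formula therefore gives
\begin{equation}\label{eq:taylor}
\Big|F(f)-F(u)-\sum_{p=1}^{\min(q,4)}\frac1{p!}D^pF(u)[z^p]\Big|\lesssim a_n^r+\zeta .
\end{equation}
Take $S_b$ and $\Gamma_b$ from Lemma \ref{lem:scales}. Identify $u$ with its $n$ coordinates, and set
\[
E_bf=(u,S_bf),\qquad g_b(u,y)=F(u)+\sum_{p=1}^{\min(q,4)}\frac1{p!}\Gamma_b(D^pF(u),y).
\]
Since $\zeta\lesssim R_k$, the lemma and \eqref{eq:taylor} yield
\begin{equation}\label{eq:pointwise}
\sup_{f\in\cF}\Big(\avg_b|F(f)-g_b(E_bf)|^2\Big)^{1/2}\lesssim R_k+(\log k)^CG_{k,B}.
\end{equation}
Squaring and integrating against $\rho$ proves the upper bound. For $B\ge k^4$, the quantity $G_{k,B}$ is smaller than $R_k$ by a power of $k$.

For $B=1$, the approximation $F(P_kf)$ has error $O(a_k^{\min(r,1)})$. The matching lower bound follows from \eqref{eq:first} and \eqref{eq:kernel}. \qed

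\subsubsection{Proof of Theorem \ref{thm:free}}

{\bf Proof}. \emph{Lower bound.} The first term is \eqref{eq:first}. For the second, use \eqref{eq:switch} with $L=N=25k$, every $\nu_j$ uniform on the sphere, and $T_j(z)=z_j$. By \eqref{eq:linear}, the average in \eqref{eq:switch} equals $(1-k/N)/N$ for every encoder.

For the third term, let $n$ and $N=2n$ be as in \eqref{eq:block}. Index the standard basis $(\delta_x)$ of $\RR^n$ by the vector space $\mathbb F_2^{\log_2 n}$. For $v,w$ in this space define an orthogonal matrix by
\[
Y_{v,w}\delta_x=(-1)^{w\cdot x}\delta_{x+v}.
\]
The $n^2$ matrices $Y_{v,w}/\sqrt n$ form an orthonormal basis for the Hilbert--Schmidt inner product. Consequently
\[
\sum_{v,w}\|U'Y_{v,w}(U'')^\top\|_\HS^2=n\|U'\|_\HS^2\|U''\|_\HS^2 .
\]
By \eqref{eq:block}, the average of $\|UA_YU^\top\|_\HS^2$ over these matrices is at most $k^2/n\le1/2$. So, for every $U$, Lemma \ref{lem:quad} gives its lower bound for at least half of them. Apply \eqref{eq:switch} with $p=2$ to these $L=n^2\le k^5$ forms and their measures.

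\emph{Upper bound.} We may assume $r>1$. Use \eqref{eq:uz} and \eqref{eq:taylor}, again with $n/k$ small. In Lemma \ref{lem:scales}, take $B$ so large that the last error term is at most $\zeta$, and draw $b$ uniformly. The terms of degree three and four are then estimated from $(u,S_bf)$ with root mean square error $O(\zeta)$.

Let $L=\lfloor n^{\min(s,1)/3}\rfloor$. For $1\le p\le\min(q,2)$, Lemma \ref{lem:range} applied to $P_n\cF$ gives
\[
D^pF(u)=\sum_{i=1}^Lc_{p,i}(u)T_{p,i}+Q_p(u),\qquad \|Q_p(u)\|\le\delta_p:=Ca_{\log n}^{r-p}.
\]
Estimate $Q_p(u)[z^p]$ by $\delta_p\Gamma_b(Q_p(u)/\delta_p,S_bf)$. The error is $O(\delta_1a_n/\sqrt n+\zeta)$ for $p=1$ and $O(\delta_2a_{n^2}^2+\zeta)$ for $p=2$. Append the $L$ numbers $T_{1,i}[z]$ to the encoder, so that they are known exactly.

If $q\ge2$, write $T_{2,i}[z,z]=\langle z,A_iz\rangle$, where $A_i$ acts on the range of $P_{n^5}-P_n$ and $\|A_i\|\le1$. Draw $w=\lfloor n/L\rfloor$ independent vectors $\xi_j$ in this range whose coordinates are independent random signs. Append all the numbers $\langle\xi_j,z\rangle$ and $\langle\xi_j,A_iz\rangle$. These are at most $2n$ linear functionals of $f$. The estimate
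\[
\frac1w\sum_{j=1}^w\langle\xi_j,z\rangle\langle\xi_j,A_iz\rangle
\]
is unbiased for $T_{2,i}[z,z]$ and has variance at most $2\|z\|^4/w$. The total error from these $L$ terms is $O(L^{3/2}a_n^2/\sqrt n)=O(\zeta)$.

The quantity $\zeta$ is smaller than $R_k^*$ by a power of $k$. We have thus built a random encoder of dimension $O(n)$, and a function $g$, whose root mean square error is $O(R_k^*)$ at every $f\in\cF$. By Fubini's theorem, some realization has this error in $L_2(\rho)$. \qed

\subsubsection{Proof of Theorem \ref{thm:pca}}

{\bf Proof}. \emph{Upper bound for FPCA.} Let $\bar f$ be the mean of $\rho$, and let $\eta_1\ge\eta_2\ge\cdots$ be the eigenvalues of its covariance. The optimality of principal components and \eqref{eq:tail} give $\sum_{j>n}\eta_j\le C_1^2a_n^2$. Taking $n=\lfloor k/2\rfloor$ shows that $\eta_{k+1}\lesssim a_k^2/k$.

Let $P$ project onto the $k$ chosen eigenfunctions. Put $\Pi f=Pf+(I-P)\bar f$ and $z=f-\Pi f$. Then $\|\Pi f\|\le\sqrt2$ and $\EE\|z\|^2\lesssim a_k^2$. Moreover $\EE\,T[z]^2\le\eta_{k+1}$ for every linear form $T$ of norm at most one. We approximate $F(f)$ by $F(\Pi f)$. For $r\le1$, Jensen's inequality gives the error $O(a_k^r)$.

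For $r>1$, let $\mathcal G$ be the convex hull of $\cF\cup\Pi\cF$. It lies within $C_0a_n$ of a subspace of dimension at most $2n+1$, so Lemma \ref{lem:range} applies to it. With $p=1$ and $L=\lfloor k^{1/4}\rfloor$, the mean value theorem gives
\[
|F(f)-F(\Pi f)|\lesssim\sum_{i=1}^L|T_i[z]|+a_{\log k}^{r-1}\|z\| .
\]
The $L_2(\rho)$ norm of the right side is $O(k^{-1/4}a_k+a_{\log k}^{r-1}a_k)$.

\emph{Uniform upper bound.} For $r\le1$ use $F(P_kf)$. For $r>1$, apply Lemma \ref{lem:range} to $\cF$ with $p=1$ and $L=\lfloor k/2\rfloor$, and put $Ef=(P_Lf,T_1[f],\dots,T_L[f])$. If $f,f'\in\cF$ and $Ef=Ef'$, then $\|f-f'\|\lesssim a_k$ and every $T_i[f-f']$ vanishes. The mean value theorem gives $|F(f)-F(f')|\lesssim a_{\log k}^{r-1}a_k$. Take $g(y)=\max\{F(f):f\in\cF,\ Ef=y\}$, which is upper semicontinuous on $E\cF$.

\emph{Lower bounds.} For $r\le1$ both follow from \eqref{eq:first}. Let $r>1$. Take $n_0$, $h$ and $x_1,\dots,x_{2k}$ as in Section \ref{sec:red}. Choose orthonormal vectors $v_1,\dots,v_{2k}$ in $V_{2k+n_0}\cap V_{n_0}^\perp$, and put $t=c_0a_{2k+n_0}/2$. By Lemma \ref{lem:bump}, there is $F\in\cC^r$ with
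\[
F(x_j+v)=c_rh^{r-1}\langle v_j,v\rangle\qquad(\|v\|\le t).
\]

Let $\rho$ be uniform on the points $x_j\pm t_jv_j$. Choose distinct $t_j\in[t/2,t]$ such that no $t_j^2/(2k)$ is an eigenvalue of the covariance of the uniform measure on the $x_j$. Then each $v_j$ is an eigenfunction of the covariance of $\rho$ with a simple eigenvalue. Hence $E_\rho v_j=0$ for at least $k$ indices $j$. For each of them, the points $x_j\pm t_jv_j$ have the same encoding and the values $\pm c_rh^{r-1}t_j$. This proves the bound for FPCA.

For an arbitrary encoder $E$, let $Q$ project onto $\ker E\cap\operatorname{span}\{v_j\}$. Its rank is at least $k$, so $\|Qv_j\|^2\ge1/2$ for some $j$. The points $x_j\pm tQv_j\in\cF$ have the same encoding, and their values differ by at least $c_rh^{r-1}t$. This proves the uniform bound. \qed

\subsection{Proof of Theorem \ref{thm:erm}}

{\bf Proof}. Take $E_b$ and $g_b$ from \eqref{eq:pointwise}, with $B=k^4$. By Lemma \ref{lem:scales}, $E_b\cF\subset[-k^C,k^C]^k$, and $g_b$ is $\lambda$-H\"older on $E_b\cF$ with constant at most $k^C$. Extend this restriction to the cube with the same constant, and clip it to $[-1,1]$. Clipping preserves \eqref{eq:pointwise} because $|F|\le1$.

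Consider the continuous piecewise linear functions on the standard simplicial subdivision of a uniform grid with $(N+1)^k$ nodes in this cube. Each is a ReLU network of depth $k^2+k+1$ with $O(k^4(N+1)^k)$ nonzero parameters. This is the construction in \cite[Proposition 2]{Song}, which follows \cite{Yar} and is quoted in \cite[Lemma 2]{Shi}. Let $\mathcal H_k$ consist of the compositions of the $E_b$ with those functions whose nodal values lie in $N^{-1}\mathbb Z\cap[-1,1]$.

Interpolating the extended $g_b$ and rounding its nodal values changes it by at most
\[
k^C(2k^{C+1/2}/N)^\lambda+1/N .
\]
This is at most $R_k$ when $N$ is a sufficiently large fixed power of $k$. The approximation bound and the parameter count follow. Also $\log|\mathcal H_k|\le k^{Ck}$, which is at most $\sqrt m$ when $c$ is small enough.

For least squares over a finite class, with all functions and responses bounded by one, \cite[Theorem 7.1]{GKKW} states that
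\[
\EE\|\widehat F-F\|_{L_2(\rho)}^2\le2\min_{\Phi\in\mathcal H_k}\|\Phi-F\|_{L_2(\rho)}^2+C\,\frac{1+\log|\mathcal H_k|}m .
\]
Since $m^{-1/2}\lesssim R_k^2$, the risk bound follows. For the converse, every realization $g\circ E$ of an estimator has error at least $\Delta(E;\rho,F)$. Apply Theorems \ref{thm:list} and \ref{thm:free}, with $y_i=F(f_i)$. \qed

\section{Useful Lemmas}\label{app:lemmas}

The first three lemmas serve the lower bounds.

\begin{lemma}\label{lem:bump}
Let $p\in\{0,1,2\}$ and $0<h\le1$. Let $x_1,\dots,x_L\in H$ have mutual distances at least $2h$, and let $T_j$ be homogeneous polynomials of degree $p$ bounded by one on the unit ball. There is $F\in\cC^r$ such that $F(x_j+v)=c_rh^{r-p}T_j(v)$ whenever $\|v\|\le h/2$. The constant $c_r>0$ depends only on $r$.
\end{lemma}

\noindent{\bf Proof}. Fix a smooth function $\chi$ that equals one on $(-\infty,1/4]$ and zero on $[1,\infty)$. The derivatives of $\Psi_j(v)=\chi(\|v\|^2)T_j(v)$ up to order $q+1$ are bounded by a constant depending only on $r$. So the $i$th derivative of $h^r\Psi_j((\cdot-x_j)/h)$ is $O(h^{r-i})$. Over a distance $\delta$, its $q$th derivative changes by at most $C\min(h^\lambda,h^{\lambda-1}\delta)\le C\delta^\lambda$. These functions and their derivatives vanish outside disjoint open balls, so summing them at most doubles the bounds. A fixed multiple of the sum is the required $F$. \qed

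\begin{lemma}\label{lem:hidden}
There is an absolute integer $C_2$ with the following property. For $N=C_2k$ there are disjoint finite sets $X_\pm$ in the ball of radius $2/3$ of $\RR^N$, and probability measures $\nu_\pm$ supported within distance $1/12$ of $X_\pm$, such that the points of $X_+\cup X_-$ have mutual distances at least $1/3$ and
\[
\TV(U\nu_+,U\nu_-)\le1/2\qquad\text{for all }U\in\cU_{k,N}.
\]
\end{lemma}

\noindent{\bf Proof}. Let $J=\lceil e^{N/40}\rceil$, and draw independent standard Gaussian vectors $x_j^\pm\in\RR^N$ for $j\le J$. We have $\Pr(\chi_N^2\le N/2)\le e^{-N/16}$ and $\Pr(\chi_N^2>4N)\le e^{-N/2}$. So, with probability tending to one, all norms are at most $2\sqrt N$ and all mutual distances are at least $\sqrt N$.

Let $\varphi$ be the density of $\mathcal N(0,I_k/64)$, and put $p_U^\pm(y)=J^{-1}\sum_j\varphi(y-Ux_j^\pm)$. Its expectation $\bar p$ depends neither on $U$ nor on the sign. With $X$ standard Gaussian in $\RR^k$,
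\[
\EE\|p_U^\pm-\bar p\|_1\le J^{-1/2}\int\big(\EE\varphi(y-X)^2\big)^{1/2}dy=J^{-1/2}C_3^k .
\]
Here $C_3$ is absolute, since the integral is a product of $k$ identical finite integrals. Choose $C_2$ so that this bound is at most $1/10$. Changing one point changes $\|p_U^\pm-\bar p\|_1$ by at most $2/J$. By the bounded differences inequality, this norm exceeds $1/5$ with probability at most $e^{-J/200}$.

When all norms are at most $2\sqrt N$, we have $\|p_U^\pm-p_{\widetilde U}^\pm\|_1\le16\sqrt N\|U-\widetilde U\|$. In operator norm, $\cU_{k,N}$ has a net of mesh $1/(160\sqrt N)$ with at most $(1+320\sqrt N)^{kN}$ elements. Since $J$ is exponential in $N$, a union bound gives a realization with the stated norms and distances and with $\|p_U^\pm-\bar p\|_1\le3/10$ for all $U$.

The functions $p_U^\pm$ are the projected densities of the laws of $x_j^\pm+\xi/8$, where $j$ is uniform and $\xi$ is standard Gaussian. These projections are within $3/10$ of each other in total variation. Conditioning on $\|\xi\|\le2\sqrt N$ adds at most $2e^{-N/2}$. Finally, divide all vectors by $3\sqrt N$. \qed

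\begin{lemma}\label{lem:quad}
Let $N$ be large, and let $A$ be a symmetric $N\times N$ matrix with $\|A\|\le1$, $\tr A=0$ and $\tr A^2\ge N/10$. There is a probability measure $\nu$ on the unit ball such that $\Delta(U;\nu,z^\top Az)\ge1/160$ for every $U\in\cU_{k,N}$ with $\|UAU^\top\|_\HS\le1$.
\end{lemma}

\noindent{\bf Proof}. Let $\gamma_\pm=\mathcal N(0,(I\pm A/2)/(2N))$. Under $\gamma_\pm$, the mean of $\|z\|^2$ is $1/2$, and the mean of $\pm z^\top Az$ is $\tr A^2/(4N)\ge1/40$. Both variances are $O(1/N)$. Let $\nu_\pm$ be $\gamma_\pm$ conditioned on
\[
\{\|z\|\le1,\ \pm z^\top Az\ge1/80\},
\]
an event of probability $1-O(1/N)$.

Since $t-\log(1+t)\le t^2$ for $|t|\le1/2$, the Kullback--Leibler divergence of $U\gamma_\pm$ from $\mathcal N(0,I_k/(2N))$ is at most $\|UAU^\top\|_\HS^2/8\le1/8$. Pinsker's inequality gives $\TV(U\gamma_+,U\gamma_-)\le1/2$. Hence $\TV(U\nu_+,U\nu_-)\le3/4$, and \eqref{eq:twopoint} applies to $\nu=(\nu_++\nu_-)/2$. \qed

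\medskip
The next three lemmas construct the list of encoders.

\begin{lemma}\label{lem:signs}
Let $N$ be large, $1\le w\le N$ and $N/w\le B\le N^2$. There are matrices $\Theta_1,\dots,\Theta_B\in\{\pm1\}^{w\times N}$ such that, for all $x,\beta$ in the unit ball, the vectors $\hat x_b=w^{-1}\Theta_b^\top\Theta_bx$ satisfy
\[
\avg_b\|\hat x_b\|^2\lesssim\frac Nw,\qquad
\avg_b\min\{1,\langle\beta,\hat x_b-x\rangle^2\}\lesssim\frac1w\Big(1+\frac{N\log N}B\Big).
\]
\end{lemma}

\noindent{\bf Proof}. Take all entries to be independent random signs. An $i\times j$ sign matrix has norm at most $C(\sqrt i+\sqrt j+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.4.5]{Ver}. So, with probability at least $3/4$, every $\Theta_b$ has norm $O(\sqrt N)$, and the $wB\times N$ matrix obtained by stacking them has norm $O(\sqrt{wB})$. On this event,
\[
\avg_b\|\hat x_b\|^2\lesssim Nw^{-2}\avg_b\|\Theta_bx\|^2\lesssim N/w .
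\]

Fix $x$ and $\beta$. The variable $X_b=\langle\beta,\hat x_b-x\rangle$ is an average of $w$ independent centred variables of bounded subexponential norm. Bernstein's inequality \cite[Corollary 2.8.3]{Ver} gives $\Pr(|X_b|>t)\le2e^{-cwt^2}$ for $0\le t\le1$. Thus $Z_b=w\min(1,X_b^2)$ satisfies $\EE e^{cZ_b/2}\le3$, and
\[
\Pr\Big(\sum_bZ_b>y\Big)\le3^Be^{-cy/2}.
\]
An $N^{-2}$-net of the unit ball needs at most $(3N^2)^N$ points. With $y=C(B+N\log N)$, a union bound proves the second inequality for all pairs in the net, with probability at least $3/4$. Since $\|w^{-1}\Theta_b^\top\Theta_b-I\|\le N$, passing from the net to an arbitrary pair changes $\min(1,X_b^2)$ by at most $4/N\le4/w$. \qed

\begin{lemma}\label{lem:multi}
Let $1\le p\le4$, $B\ge1$ and $1\le w\le N_1\le\dots\le N_p\le N_1^5$, with $N_1$ large. Put $\Lambda=\lceil\log N_p\rceil$. There is a list of $B$ linear maps from $\prod_i\RR^{N_i}$ to $\RR^{pw}$ with the following property. For every $p$-linear form $T$ with $\|T\|\le1$, there are estimates $\widehat T_b$, computed from $T$ and the output of the $b$th map, such that
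\[
\avg_b\big|\widehat T_b-T[x_1,\dots,x_p]\big|^2\lesssim\min\Big\{1,\ \frac{N_1\cdots N_{p-1}}{w^p}+\frac{N_1\cdots N_p\Lambda^p}{wB}\Big\}
\]
whenever all $\|x_i\|\le1$.
\end{lemma}

\noindent{\bf Proof}. If the last fraction is at least $1/2$, use zero maps and zero estimates. Otherwise put
\[
B_i=N_i\Lambda\quad(i\ge2),\qquad B_1=\min\{N_1\Lambda,\lfloor B/(B_2\cdots B_p)\rfloor\}.
\]
Then $N_i/w\le B_i\le N_i^2$ for every $i$, and $N_1\Lambda/B_1\le1+2N_1\cdots N_p\Lambda^p/B$. For the $i$th argument take the list of length $B_i$ from Lemma \ref{lem:signs}, and form the product of these lists. It has at most $B$ members. Repeating them cyclically to reach length $B$ at most doubles the average of a nonnegative quantity. It therefore suffices to average over the product list, under which $\hat x_1,\dots,\hat x_p$ are independent.

Let $\widehat T$ be $T[\hat x_1,\dots,\hat x_p]$ clipped to $[-1,1]$. Its error is at most $2$. By telescoping, it is also at most $2\sum_i\min(1,|D_i|)$, where
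\[
D_i=T[\hat x_1,\dots,\hat x_{i-1},\hat x_i-x_i,x_{i+1},\dots,x_p].
\]
Put $M_i=\prod_{j<i}\max(1,\|\hat x_j\|)$. Given the first $i-1$ sketches, $D_i=M_i\langle\beta,\hat x_i-x_i\rangle$ for a fixed $\beta$ in the unit ball. Since $M_i\ge1$,
\[
\min(1,D_i^2)\le M_i^2\min\{1,\langle\beta,\hat x_i-x_i\rangle^2\}.
\]
Average first over the $i$th list and then over the earlier ones. Lemma \ref{lem:signs} gives
\[
\avg\min(1,D_i^2)\lesssim\frac{N_1\cdots N_{i-1}}{w^i}\Big(1+\frac{N_i\Lambda}{B_i}\Big).
\]
For $i\ge2$ this is $O(N_1\cdots N_{p-1}/w^p)$, because every $N_j\ge w$. For $i=1$ it is $O(1/w+N_1\cdots N_p\Lambda^p/(wB))$, and $1/w\le N_1\cdots N_{p-1}/w^p$. \qed

\begin{lemma}\label{lem:scales}
Let $n$ be a large power of two, let $B\ge1$, and define $z,\kappa_0,\zeta$ by \eqref{eq:uz}. Put $\varepsilon_1=a_n/\sqrt n$, $\varepsilon_2=a_{n^2}^2$ and $\varepsilon_3=\varepsilon_4=0$. There are linear maps $S_1,\dots,S_B$ with $O(n)$ outputs, depending on $f$ only through $z$, and continuous functions $\Gamma_b$, such that
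\[
\sup_{f\in\cF}\Big(\avg_b\big|\Gamma_b(T,S_bf)-T[z^p]\big|^2\Big)^{1/2}\lesssim\varepsilon_p+\zeta+(\log n)^CG_{n,B}
\]
for every symmetric $p$-linear form $T$ with $\|T\|\le1$ and $1\le p\le4$. Moreover $\|S_b\|\le n^C$, and $\Gamma_b$ is $n^C$-Lipschitz on $\{\|T\|\le1\}\times S_b\cF$.
\end{lemma}

\noindent{\bf Proof}. Let $\ell_*=\log_2n$. For $0\le\ell<4\ell_*$ put
\[
z_\ell=(P_{2^{\ell+1}n}-P_{2^\ell n})f,\qquad\omega_\ell=1+\min(\ell,|\ell-\ell_*|).
\]
Then $z=\sum_\ell z_\ell$, and $z_\ell$ lies in a space of dimension $2^\ell n$ and has norm at most $C_1a_{2^\ell n}$. The weights $\omega_\ell$ will concentrate the measurements near the two dimensions $n$ and $n^2$.

Expand $T[z^p]$ into the terms $T[z_{\ell_1},\dots,z_{\ell_p}]$ with $\ell_1\le\dots\le\ell_p$, each of multiplicity at most $p!$. For each term apply Lemma \ref{lem:multi} with
\[
N_i=2^{\ell_i}n,\qquad x_i=\frac{z_{\ell_i}}{C_1a_{N_i}},\qquad w=\lceil n/\omega^2\rceil,\qquad\text{where }\omega=\prod_i\omega_{\ell_i}.
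\]
Let $S_b$ concatenate the $b$th maps over all terms and all $p\le4$. There are $O(\log^4n)$ terms and $\sum_\ell\omega_\ell^{-2}=O(1)$, so $S_b$ has $O(n)$ outputs. Let $\Gamma_b$ be the sum of the rescaled estimates of degree $p$, with their multiplicities. Every matrix and scaling factor in this construction has norm at most $n^C$. This gives the last two assertions.

By the triangle inequality, the root mean square error is at most a constant times the sum, over all terms, of
\begin{equation}\label{eq:terms}
\omega^p\prod_{i=1}^pa_{N_i}\left[\min\Big\{1,\frac{N_1\cdots N_{p-1}}{n^p}\Big\}^{1/2}+(\log n)^{p/2}\min\Big\{1,\frac{N_1\cdots N_p}{nB}\Big\}^{1/2}\right].
\end{equation}
Put $Q=N_1\cdots N_p\ge n$ and $t=\min(s,1/2)$. Then
\[
Q^{-s}\min\{1,Q/(nB)\}^{1/2}\le Q^{t-s}(nB)^{-t}\le G_{n,B}.
\]
So the second part of \eqref{eq:terms} contributes at most $(\log n)^CG_{n,B}$ in total. For the first part there are three cases. We use the inequality
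\[
a_{2^iy}\le2^{-si}(1+|i|)^\tau a_y\qquad(i\in\mathbb Z,\ y\ge1,\ 2^iy\ge1).
\]

If $p=1$, the sum is at most $\sum_\ell(1+\ell)a_{2^\ell n}/\sqrt n\lesssim\varepsilon_1$.

If $p=2$ and $s<1/4$, put $i=\ell_1-\ell_*$ and $j=\ell_2-\ell_*$. The sum is at most
\[
a_{n^2}^2\sum_{i\in\mathbb Z}\sum_{j\ge i}\big((1+|i|)(1+|j|)\big)^{2+\tau}2^{-s(i+j)}\min(1,2^{i/2}).
\]
Summing over $j$ leaves terms of order at most $(1+|i|)^{4+2\tau}2^{-2si}\min(1,2^{i/2})$. They are summable because $0<2s<1/2$. The contribution is therefore $O(\varepsilon_2)$.

In the remaining cases, either $p\ge3$, or $p=2$ and $s\ge1/4$. Put $y=Q^{1/p}\ge n$, so that $N_1\cdots N_{p-1}\le y^{p-1}$. Up to a power of $\log n$, the sum is at most
\[
\sup_{y\ge n}y^{-ps}\min\{1,y^{(p-1)/2}n^{-p/2}\}=\max\{n^{-ps-1/2},\,n^{-sp^2/(p-1)}\}\le n^{-\kappa_0-s/2}.
\]
The last step uses $p^2/(p-1)\ge9/2$ for $p\ge3$, and $4s\ge2s+1/2$ for $s\ge1/4$. The contribution is $O(\zeta)$. \qed

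\medskip
The last lemma measures what an encoder can gain from knowing the target.

\begin{lemma}\label{lem:range}
Let $\mathcal G\subset\{\|f\|<2\}$ lie within $Ca_n$ of an $n$-dimensional subspace for every $n$. Let $F\in\cC^r$ and $1\le p\le q$, and let $L$ be large. There are symmetric $p$-linear forms $T_1,\dots,T_L$ of norm at most one, and Borel functions $c_i$ on $\mathcal G$ with $|c_i|\lesssim1$, such that
\[
\sup_{u\in\mathcal G}\Big\|D^pF(u)-\sum_{i=1}^Lc_i(u)T_i\Big\|\lesssim a_{\log L}^{r-p}.
\]
\end{lemma}

\noindent{\bf Proof}. As in \eqref{eq:tail}, there is an orthonormal system $(e_j')$ whose projections satisfy $\|u-P_n'u\|\lesssim a_n$ on $\mathcal G$. Let $n=2^\ell$. For $0\le i\le\ell$, the component of $u$ with indices in $(2^{i-1},2^i]$ has norm $O(2^{s(\ell-i)}a_n)$. Cover these components by nets of mesh $2^{i-\ell}a_n$. The logarithm of the size of the product net is
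\[
O\Big(\sum_{i\le\ell}2^i(1+\ell-i)\Big)=O(n).
\]
Take $n\asymp\log L$ with a small enough constant. Then $\mathcal G$ is covered by at most $\sqrt L$ balls of radius $h\asymp a_{\log L}$ with centres in $\mathcal G$.

For $u\in\mathcal G$, let $u_0$ be the first centre within distance $h$, and put $v=u-u_0$. Taylor's formula gives
\[
D^pF(u)=\sum_{j=0}^{q-p}\frac1{j!}D^{p+j}F(u_0)[v^j,\,\cdot\,]+O(h^{r-p}).
\]
Replace $v$ by $P_N'v$, where $N=\lfloor L^{1/(4q)}\rfloor$. This adds an error $O(a_N)=o(h^{r-p})$. Expanding in coordinates now gives a combination, with bounded coefficients, of the forms $D^{p+j}F(u_0)[e_{i_1}',\dots,e_{i_j}',\,\cdot\,]$ with indices at most $N$. Over all centres there are at most $q\sqrt LN^q\le L$ such forms. \qed

\end{document}
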